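\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ddt}{\tfrac{d}{dt}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcsinh}{arcsinh}

\title{Implicit Thresholding Between the Rich and Lazy Regimes:\\
Sharp Learning Curves for\\ Overparameterized Asymmetric Matrix Sensing}
\author{Claude}
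\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factorized gradient descent recovers a low-rank matrix from few linear measurements when its initialization is very small, and it fails when the initialization is very large. We determine what it does in between. For wide factors and Gaussian measurements, we prove that the whole trajectory, including its limit, is obtained up to a negligible error by applying one explicit scalar differential equation to the singular values of the ground truth. The number of measurements needed is linear in the rank, up to logarithms, and does not depend on the condition number. The result gives the limiting test error as a function of the scale of initialization $\alpha$, with the correct constant. For small $\alpha$ this error is of order $\alpha^2\log(1/\alpha)$. For larger $\alpha$, unregularized training soft-thresholds the singular values at an explicit level, so that the transition from rich to lazy training is sharp. The result also shows that gradient descent is asymptotically equivalent to mirror flow with the spectral hypentropy, although the measurements do not commute and no exact equivalence exists. The proof rests on a modulated energy in which non-commutativity only adds dissipation.
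\end{abstract}

\section{Introduction}

An overparameterized model can fit its training data in many ways, and the scale of initialization largely decides which fit gradient descent selects. From a large initialization the model behaves like a kernel method \cite{chizat}. From a small one it learns features and can generalize from far fewer samples. These are called the \emph{lazy} and the \emph{rich} regime. Standard initializations appear to lie near the boundary between them \cite{woodworth}. One would therefore like to know where this boundary is, and which predictor is learned at a given scale.

Matrix sensing is the standard test case. A matrix $X\in\R^{n_1\times n_2}$ of rank $r$ is observed through $m$ linear measurements and is fitted by a product $VW^T$ of two factors with $k$ columns, whose entries are initialized at scale $\alpha$. Soltanolkotabi, St\"oger and Xie \cite{ssx} proved that if $\alpha$ is exponentially small in the condition number of $X$, then a suitable iterate has error $O(\alpha^{3/5})$. Bounds of this type describe one end of the range of scales, and they do not identify the learned matrix. A description at all scales is available when the measurement matrices commute, because training is then a mirror flow \cite{woodworth,wu}. Random measurements do not commute, and in general no mirror flow reproduces the dynamics \cite{lwla}.

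In this paper we describe the dynamics across scales for Gaussian measurements and wide factors. Put
\begin{equation}\label{eq:param}
a=\alpha^2k,\qquad \gamma=\frac{n_1n_2}{m},\qquad \lambda=2a\gamma .
\end{equation}
We show that, up to a negligible error, gradient descent keeps the singular vectors of $X$ and at time $t$ replaces each singular value $\sigma$ by $a\sinh(2s_t)$, where
\begin{equation}\label{eq:ode}
\dot s_t=\sigma-a\sinh(2s_t)-\lambda s_t,\qquad s_0=0 .
\end{equation}
Without its last term, \eqref{eq:ode} describes training on the population loss. To leading order, the term $\lambda s_t$ is the entire effect of having few samples. It arises because the many directions that stay near their initial size jointly absorb a part of the training residual, and the signal directions then never see that part. Three consequences follow.
\begin{enumerate}
\item The limiting test error is determined up to a factor $1+o(1)$. For small $\alpha$ it is $\frac{\alpha^2kn_1n_2}{m}\big(\sum_i\log^2\frac{2\sigma_i}{\alpha^2k}\big)^{1/2}$, where the $\sigma_i$ are the nonzero singular values of $X$.
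\item The limit is the singular value soft-thresholding of $X$ at the level $a\gamma\log\gamma$, up to an error $o(\nm X_F)$. This locates the boundary of the lazy regime, including its constant.
\item Gradient descent asymptotically selects the interpolant of least spectral hypentropy. Its distance from that interpolant is negligible even compared with its distance from $X$.
\end{enumerate}

The main difficulty is that the trajectory passes near a sequence of saddle points, where perturbations can be amplified by a power of $1/\alpha$. A Gronwall comparison with the solution of \eqref{eq:ode} therefore fails. We instead compare the residual with the residual that \eqref{eq:ode} predicts \emph{from the current iterate}. The difference obeys a linear dissipative equation, up to small errors. In this equation the failure of commutativity appears as a factor that is at least one, so it only increases the dissipation.

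\section{Problem Formulation}

We observe $y=\cA(X)\in\R^m$, where $[\cA(X)]_i=\ip{A_i,X}$ and the matrices $A_i\in\R^{n_1\times n_2}$ have i.i.d.\ $\mathcal N(0,1/m)$ entries. We minimize $\frac12\nm{y-\cA(VW^T)}^2$ over $V\in\R^{n_1\times k}$ and $W\in\R^{n_2\times k}$ by gradient descent with step size $\mu$. Iterates are indexed by the time $t\in\{0,\mu,2\mu,\dots\}$:
\begin{equation}\label{eq:gd}
V_{t+\mu}=V_t+\mu G_tW_t,\qquad W_{t+\mu}=W_t+\mu G_t^TV_t ,
\end{equation}
where
\begin{equation}\label{eq:PuG}
P_t=V_tW_t^T,\qquad u_t=y-\cA(P_t),\qquad G_t=\cA^*(u_t).
\end{equation}
We extend $V_t$ and $W_t$ to all $t\ge0$ by linear interpolation. The entries of $V_0$ and $W_0$ are i.i.d.\ $\mathcal N(0,\alpha^2)$ and independent of $\cA$. We call $\nm{u_t}$ the training error and $\nm{P_t-X}_F$ the test error.

\subsection*{Notation}
We write $n=n_1+n_2$ and $\sigma_i=\sigma_i(X)$, and we keep the notation \eqref{eq:param}. The symbol $\nm\cdot$ denotes the Euclidean or the operator norm. An odd function $\chi$ acts on a rectangular matrix through its singular values: $\chi(\sum_i x_iv_iw_i^T)=\sum_i\chi(x_i)v_iw_i^T$. The divided difference of $\chi$ is $\chi^{[1]}(x,x')=(\chi(x)-\chi(x'))/(x-x')$, with value $\chi'(x)$ on the diagonal. The letter $C$ denotes absolute constants that may change from line to line.

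\section{Main results}

Two definitions are needed. The first gives the prediction, and the second gives the scale on which we measure its accuracy.

\begin{definition}[Scalar dynamics]
For $\sigma\in\R$ let $s_t(\sigma)$ solve \eqref{eq:ode}, and set $\eta_t(\sigma)=a\sinh(2s_t(\sigma))$. The limit $\eta_\infty(\sigma)$ is the unique solution $\eta$ of
\begin{equation}\label{eq:fixed}
\eta+a\gamma\arcsinh(\eta/a)=\sigma .
\end{equation}
\end{definition}

\begin{definition}[Error scale]
For $\theta>0$ let $\cE(\theta)=\big(\frac mk\theta^2+\sum_i\min\{\sigma_i,\theta\}^2\big)^{1/2}$.
\end{definition}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $X\ne0$ have rank at most $r$, let $\alpha>0$ and $0<\varepsilon\le1/10$, and set $L=2+\log(n_1n_2+\nm X_F/a)$. Choose $\Lambda$ and the step size in one of two ways:
\[
\text{\rm(I)}\ \ \Lambda=\Big(\frac L\varepsilon\Big)^{C_0},\ \ \mu\le\frac{e^{-C_0L}}{\lambda};
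\qquad\qquad
\text{\rm(II)}\ \ \Lambda=\Big(\frac{rL}\varepsilon\Big)^{C_0},\ \ \mu\le\frac1{\Lambda(\nm X+\lambda)} .
\]
Assume that
\begin{equation}\label{eq:sizes}
\Lambda rn\le m\le n_1n_2/\Lambda\qquad\text{and}\qquad k\ge m/r .
\end{equation}
Then, with probability at least $1-6e^{-n/2}$, the iterates \eqref{eq:gd} converge, $\nm{u_t}\le e^{-\lambda t/2}\nm{u_0}$, and for all $t\in(0,\infty]$
\begin{equation}\label{eq:main}
\nm{P_t-\eta_t(X)}_F+\big|\,\nm{u_t}-\nm{\dot s_t(X)}_F\big|\le\varepsilon\,\cE(\lambda+1/t).
\end{equation}
\end{theorem}

Our second theorem concerns the spectral hypentropy \cite{ghai},
\[
\Psi(P)=\frac12\sum_i\Big(\sigma_i(P)\arcsinh\frac{\sigma_i(P)}a-\sqrt{\sigma_i(P)^2+a^2}\Big).
\]

\begin{theorem}\label{thm:mirror}
On the event of Theorem \ref{thm:main}, the bound \eqref{eq:main} also holds for the mirror flow
\[
\ddt\nabla\Psi(P^{\rm mir}_t)=\cA^*\big(y-\cA(P^{\rm mir}_t)\big),\qquad P^{\rm mir}_0=0 .
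\]
Hence $\nm{P_t-P^{\rm mir}_t}_F\le2\varepsilon\,\cE(\lambda+1/t)$ for all $t\in(0,\infty]$. The limit $P^{\rm mir}_\infty$ is the minimizer of $\Psi$ subject to $\cA(P)=y$.
\end{theorem}

At $t=\infty$ these bounds are small relative to the test error itself.

\begin{corollary}\label{cor:limit}
In the setting of Theorem \ref{thm:main}, suppose that $\sum_i\min\{1,\sigma_i/\lambda\}^2\ge m/k$. (This holds if $\sigma_r\ge\lambda$, and it holds if $\sigma_1\ge\lambda$ and $k\ge m$.) On the same event:
\begin{enumerate}
\item[(a)] $\nm{P_\infty-\eta_\infty(X)}_F\le3\varepsilon\nm{X-\eta_\infty(X)}_F$ and $\nm{P_\infty-P^{\rm mir}_\infty}_F\le9\varepsilon\nm{P_\infty-X}_F$.
\item[(b)] If $\sigma_r\ge\lambda L/\varepsilon$, then
\[
\nm{P_\infty-X}_F=(1+O(\varepsilon))\,\frac{\alpha^2kn_1n_2}{m}\Big(\sum_{i=1}^r\log^2\frac{2\sigma_i}{\alpha^2k}\Big)^{1/2}.
\]
\item[(c)] Let $X_{\rm soft}$ be obtained from $X$ by replacing each $\sigma_i$ with $(\sigma_i-a\gamma\log\gamma)_+$. Then
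\[
\nm{P_\infty-X_{\rm soft}}_F\le C\Big(\varepsilon+\frac{\log\log\gamma}{\log\gamma}\Big)\nm X_F .
\]
\end{enumerate}
\end{corollary}

We now discuss the conclusions and the assumptions.

\medskip\noindent\textbf{Scale of initialization:}
Part (b) is a lower bound as well as an upper bound. It shows that the error behaves like $\alpha^2\log(1/\alpha)$, where \cite{ssx} gives the upper bound $\alpha^{3/5}$. By part (c), a singular value $\sigma$ has the critical scale
\[
\alpha_c^2=\frac{\sigma m}{k\,n_1n_2\log(n_1n_2/m)} .
\]
Asymptotically the fraction $(1-\alpha^2/\alpha_c^2)_+$ of it is learned. In particular, an initialization that is a small constant multiple of $\alpha_c$ already generalizes well.

\medskip\noindent\textbf{Learning curves:}
The right side of \eqref{eq:main} is at most $\varepsilon\sqrt{2r}\,(\lambda+1/t)$. The singular values being learned at time $t$ are at least of order $\lambda+1/t$. The accuracy therefore improves as training moves on to smaller singular values, however large the earlier ones were. No spectral gap is assumed.

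\medskip\noindent\textbf{Sample complexity and step size:}
Neither case involves the condition number $\kappa=\sigma_1/\sigma_r$. In case (I) the sample size is $rn$ up to logarithms, compared with $\kappa^6r^2n$ in \cite{ssx}, and the step size is polynomially small. In case (II) the step size depends only polylogarithmically on a small $\alpha$, at the price of a higher power of $r$. We have not optimized $C_0$.

\medskip\noindent\textbf{What is not covered:}
Condition \eqref{eq:sizes} forces $k\ge\Lambda n$, whereas the upper bound of \cite{ssx} holds for every $k\ge r$. We leave the sharp law for narrow factors open. Also, $\log(1/\alpha)$ enters $\Lambda$. For example, if $n_1=n_2$, $m\asymp n^{3/2}$, and $r$ and $\nm X$ are fixed, then the theorem applies down to $\alpha=\exp(-n^c)$ for some $c>0$. It does not describe the limit $\alpha\to0$ in fixed dimension.

\section{Related work}

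\textbf{Small and large initialization:}
The implicit low-rank bias of factorized gradient descent was observed in \cite{gunasekar}. Recovery from small initialization was proved for symmetric problems in \cite{lmz,ss} and for asymmetric ones in \cite{ssx,wind}. Incremental learning was established in \cite{jin}. These results are upper bounds, and their sample sizes are at least quadratic in $r$ and depend on $\kappa$. From a spectral initialization with $k=r$, a number of samples of order $\kappa^2rn$ suffices for gradient descent in the symmetric case \cite{sz} and for a preconditioned variant in general \cite{lihuang}. At the other end, a large initialization leads to lazy training \cite{chizat} and to a failure of recovery \cite{labelnoise}.

\medskip\noindent\textbf{Connection to mirror descent:}
The closest work is that of Woodworth et al.\ \cite{woodworth}. They showed that the hypentropy describes the rich-to-lazy transition in diagonal networks, and in wide matrix factorizations with commuting measurements. Wu and Rebeschini \cite{wu} analyzed mirror descent with $\Psi$. They proved a link to gradient descent for commuting measurements, and they observed numerically that gradient descent and mirror descent stay close for non-commuting ones. In general there is no exact equivalence \cite{lwla}, see also \cite{berthier}, and the rich limit need not minimize the nuclear norm \cite{lll}. How much of the connection survives was left as unclear in \cite{ssx}. Theorem \ref{thm:mirror} gives an answer for random measurements.

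\medskip\noindent\textbf{Exact dynamics of linear networks:}
Mode-by-mode solutions for the population loss go back to \cite{saxe}. Tu, Aranguri and Jacot \cite{tu} showed that wide two-layer linear networks satisfy $VV^T\approx(PP^T+a^2I)^{1/2}$, and they used this to study mixed lazy and active dynamics. Lemma \ref{lem:gd} below is a multiplicative, discrete-time version of their relation. For quadratic networks in a proportional regime, \cite{martin} derives self-consistent equations by non-rigorous dynamical mean field theory.

\medskip\noindent\textbf{Techniques:}
The term $\lambda s_t$ is a dynamical form of the self-induced regularization known from linear and kernel regression \cite{bmr}. Modulated energies are a classical tool for singular limits of partial differential equations \cite{brenier}. The use of positive definite functions to bound matrix multipliers follows \cite{bp}.

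\section{Proof of the main result}

\subsection{Outline of the proof}
The argument has three steps.
\begin{enumerate}
\item \textbf{Symmetrization:} In the coordinates $S=\frac12\arcsinh(P/a)$, mirror flow reads $\dot S=G$. We show that gradient descent reads $\dot S\approx\phi_S[G]$, where $\phi_S$ is a self-adjoint operator that dominates the identity and fixes all functions of $S$.
\item \textbf{Decomposition into signal and nuisance part:} We split $P$ into a low-rank part and a part that is almost linear in $S$. The second part is negligible in the test error, but it damps the training residual at rate $\lambda$.
\item \textbf{Modulated energy:} We show that the residual stays close to an explicit function of $t$ and $S$. This determines the trajectory.
\end{enumerate}

Replacing $(X,V,W,\mu)$ by $(X/\lambda,V/\sqrt\lambda,W/\sqrt\lambda,\lambda\mu)$, we assume from now on that $\lambda=1$, so that $a=1/(2\gamma)$. Let $\delta=(\varepsilon/L)^{C_1}$ in case (I) and $\delta=(\varepsilon/(rL))^{C_1}$ in case (II). Here $C_1$ is a large absolute constant, and $C_0\ge5C_1$ is chosen afterwards. Thus $\Lambda\ge\delta^{-5}$. We write
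\[
x\lesssim x'\quad\text{if}\quad x\le L^Cx',
\]
where $C$ does not depend on $C_0$ or $C_1$. Set
\[
d=\lceil r/\delta^2\rceil,\qquad b_0=\sqrt{m/k}\le\sqrt r,\qquad\Gamma=(\sqrt r+\nm X_F)/\delta .
\]
By \eqref{eq:sizes} and the definition of $L$,
\begin{equation}\label{eq:crude}
\delta^{-2}\le\gamma\le1/a\le e^L,\qquad \Gamma/a\le e^{3L/2}.
\end{equation}

We use a weak norm $\nm A_-=(\sum_{i\le d}\sigma_i(A)^2)^{1/2}$ and its dual norm $\nm A_+$. The unit ball of $\nm\cdot_+$ is the convex hull of the matrices of rank at most $d$ and Frobenius norm one. Thus $\nm A_-\le\nm A_F\le\nm A_+$, with equality if $A$ has rank at most $d$. We also put $\nm A_\diamond=\nm A_-+\gamma^{-1/2}\nm A_F$ and $Z_t=\binom{V_t}{W_t}$. Randomness enters only through the next lemma, which is proved in Appendix \ref{app:prelim}. We work on its event throughout.

\begin{lemma}\label{lem:event}
With probability at least $1-6e^{-n/2}$, for all matrices $A$ and vectors $w$,
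\begin{gather}
\nm{\cA^*\cA(A)-A}_-\le\delta\nm A_+,\qquad \nm{\cA^*(w)}_-\le\sqrt2\,\nm w,\label{eq:rip}\\
\nm{\cA\cA^*-\gamma I}\le\delta\gamma,\label{eq:frame}\\
\nm{Z_0Z_0^T-aI}\le\delta^2a,\qquad\nm{P_0}_-\le\delta ab_0,\qquad\nm{P_0}_F+\nm{\cA(P_0)}\le\delta b_0.\label{eq:init}
\end{gather}
In particular $\nm\cA\le\sqrt{2\gamma}$ and $\nm{\cA^*(w)}_\diamond\le3\nm w$.
\end{lemma}

\subsection{Symmetrization}

For $A\in\R^{n_1\times n_2}$ let $\sym(A)=\big(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\big)$. These are exactly the symmetric matrices that anticommute with $J=\diag(I_{n_1},-I_{n_2})$. For odd $\chi$ we have $\sym(\chi(A))=\chi(\sym(A))$.

A \emph{kernel} is a function with $K(x,x')=K(x',x)=K(-x,-x')$. If $\sym(S)=\sum_xx\,\Pi_x$ is the spectral decomposition, we define a linear map $K_S$ on $\R^{n_1\times n_2}$ by
\[
\sym(K_S[A])=\sum_{x,x'}K(x,x')\,\Pi_x\sym(A)\,\Pi_{x'} .
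\]
The right side anticommutes with $J$ because $J\Pi_xJ=\Pi_{-x}$. The maps $K_S$ are self-adjoint and satisfy $(KK')_S=K_SK'_S$. The eigenvalues of $K_S$ are values of $K$ at pairs of eigenvalues of $\sym(S)$. For odd $\chi$, the matrix $K_S[\chi(S)]$ is the function $x\mapsto K(x,x)\chi(x)$ applied to $S$. If $\chi$ is also $C^1$, the Daleckii--Krein formula \cite[Theorem V.3.3]{bhatia} states that $\ddt\chi(S_t)=\chi^{[1]}_{S_t}[\dot S_t]$.

From now on $\phi$ denotes one of the two kernels
\[
\phi(x,x')=(x-x')\coth(x-x')\quad\text{(gradient descent)},\qquad\phi\equiv1\quad\text{(mirror flow)}.
\]
Both satisfy $1\le\phi(x,x')\le1+(x-x')^2/3$. The next lemma is also proved in Appendix \ref{app:prelim}.

\begin{lemma}\label{lem:mult}
\begin{enumerate}
\item[(a)] $\nm{\phi_S[A]}_\pm\le(1+\frac43\nm S^2)\nm A_\pm$.
\item[(b)] Suppose that $S$ has at most $d/2$ singular values above $\sqrt\delta$, that $K=0$ on $[-\sqrt\delta,\sqrt\delta]^2$, and that $|K|\le\ell$ on $[-\nm S,\nm S]^2$. Then $\nm{K_S[A]}_+\le\ell\nm A_-$.
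\item[(c)] Let $\chi$ be odd with $0\le\chi'\le\ell$ on $[0,\max\{\nm A,\nm B\}]$. If $\chi(A)-\chi(B)$ has rank at most $d$, then $\nm{\chi(A)-\chi(B)}_F\le\ell\nm{A-B}_-$.
\end{enumerate}
\end{lemma}

Let $p(s)=a\sinh(2s)$. For any path $P_t$ we put $S_t=p^{-1}(P_t)$, and we define $u_t$ and $G_t$ from $P_t$ as in \eqref{eq:PuG}. The following notion covers both algorithms.

\begin{definition}[Admissible path]
A continuous, piecewise $C^1$ path $(P_t)_{0\le t\le t_*}$ that starts at $V_0W_0^T$ or at $0$ is admissible if $\nm{P_t}\le\Gamma$ and
\begin{equation}\label{eq:adm}
\dot S=\phi_S[G+E],\qquad\nm E_\diamond\le\delta\nm u,\qquad\ip{E,\cK E}\le\delta^2\ip{G,\cK G},
\end{equation}
where $\cK=(p^{[1]}\phi)_S$.
\end{definition}

Along such a path $\dot P=\cK[G+E]$, and $\nm S\le L$ by \eqref{eq:crude}. The next lemma is where the balancing of the two factors is used. Its proof is in Appendix \ref{app:gd}.

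\begin{lemma}\label{lem:gd}
Let $Q_1=(PP^T+a^2I)^{1/2}$ and $Q_2=(P^TP+a^2I)^{1/2}$. Suppose that for all $t\le t_*$ the gradient descent path satisfies
\begin{gather}
\max\{\nm{P_t},\nm{u_t}\}\le\Gamma,\qquad\max\Big\{\nm{S_t}_-,\int_0^t\nm{u_v}\,dv\Big\}\le\sqrt r/\delta,\label{eq:H1}\\
VV^T\preceq2Q_1,\qquad WW^T\preceq2Q_2,\label{eq:H2}\\
\int_0^t\nm{G_v-\dot s_v(X)}\,dv\le1/8\qquad\text{(required in case {\rm(II)} only)}.\label{eq:H3}
\end{gather}
Then it is admissible on $[0,t_*]$, and \eqref{eq:H2} holds with $3/2$ in place of $2$.
\end{lemma}

The core of the paper is the following statement.

\begin{proposition}\label{prop:core}
Every admissible path satisfies, for $0<t\le t_*$,
\begin{gather}
\nm{u_t}\le e^{-t/2}\nm{u_0},\qquad\nm{S_t}_-+\int_0^t\nm{u_v}\,dv\lesssim\sqrt r,\qquad\nm{P_t}\lesssim\sqrt r+\nm X_F,\label{eq:core1}\\
\nm{P_t-\eta_t(X)}_F+\nm{G_t-\dot s_t(X)}_-+\big|\,\nm{u_t}-\nm{\dot s_t(X)}_F\big|\lesssim\sqrt\delta\,\cE(1+1/t).\label{eq:core2}
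\end{gather}
\end{proposition}

The next two subsections state the lemmas behind it. They and the proposition are proved in Appendix \ref{app:core}. The theorems and the corollary are deduced in Appendix \ref{app:main}.

\subsection{Decomposition into signal and nuisance part}

Fix an admissible path and a time $0<T\le\min\{t_*,T_{\max}\}$. Here $T_{\max}$ is a fixed multiple of $L$, after which the path hardly moves. Put
\[
\theta=1+1/T,\qquad b=\cE(\theta)/\theta,\qquad\tau_0=\delta\min\{T,1,1/\nm X_F\},\qquad\tau=t+\tau_0 .
\]
Since $b\ge\min\{1,\nm X_F/\theta\}$ and $\theta\le2/\min\{T,1\}$, we have for $t\le T$
\begin{equation}\label{eq:tau}
b_0\le b\le\sqrt{2r},\qquad\tau_0\nm X_F\le2\delta b,\qquad 1\lesssim1/\tau,\qquad\int_0^Tdt/\tau\lesssim1 .
\end{equation}
We use these bounds without further comment. The proof is a continuity argument with the hypothesis
\begin{equation}\label{eq:boot}
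\nm{u_t}\le3Lb/\tau\qquad\text{for all }t\in[0,T'],
\end{equation}
where $T'\le T$. The conclusions of Lemmas \ref{lem:decomp}, \ref{lem:energy} and \ref{lem:ident} hold on $[0,T']$.

Write $p=f+g$, where $g$ is the odd function with $g'(s)=2a\cosh(2\min\{|s|,\sqrt\delta\})$. Then $f$ is odd, $C^1$, nondecreasing, and zero on $[-\sqrt\delta,\sqrt\delta]$. We call $f(S)$ the \emph{signal part} of $P$ and $g(S)$ the \emph{nuisance part}. Define matrices $\Theta$ and $R$ by
\begin{equation}\label{eq:R}
R=\dot\Theta=X-f(S)-\Theta,\qquad\Theta_0=0 .
\end{equation}
The next lemma shows that $R$ can stand in for the gradient $G$. The term $-u$ in \eqref{eq:udot} is the contribution of the nuisance part.

\begin{lemma}\label{lem:decomp}
Assume \eqref{eq:boot}. Then $\nm S_-\lesssim b$, and $S$ has at most $d/2$ singular values above $\sqrt\delta$. Moreover,
\begin{gather}
\dot u=-u-\cA\big(\ddt f(S)\big)-w\qquad\text{with}\quad\nm w\lesssim\delta\nm u,\label{eq:udot}\\
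\nm{g(S)}_F\lesssim\delta b,\qquad\nm{X-f(S)}_+\lesssim\nm u+b,\label{eq:parts}\\
\nm R_+\lesssim b/\tau,\qquad\nm{G-R}_-\lesssim\delta b/\tau,\qquad\big|\,\nm u^2-\nm R_F^2\big|\lesssim\delta b^2/\tau^2.\label{eq:GR}
\end{gather}
\end{lemma}

\subsection{Modulated energy analysis}

Let $h(s)=s+f(s)$ and $\omega=e^\tau-1$. Let $\xi_\tau(x)$ be the solution at time $\tau$ of
\[
\dot\xi=x-h(\xi),\qquad\xi_0=0 .
\]
This is \eqref{eq:ode} with $f$ in place of $p$. We express its velocity as a function of its position.

\begin{lemma}\label{lem:scalar}
For $\tau>0$ the map $\xi_\tau$ is an odd increasing diffeomorphism of $\R$. Define $\rho(\tau,s)$ by $\rho(\tau,\xi_\tau(x))=\dot\xi_\tau(x)$, and write $\rho'=\partial_s\rho$. Then $\rho$ is $C^1$, it equals $s/\omega$ for $|s|\le\sqrt\delta$, and
\begin{gather}
\partial_\tau\rho+\rho'\rho=-h'\rho,\qquad h'+\rho'\ge1+1/\omega\ge1/\tau,\label{eq:pde}\\
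|\rho|\le\frac{|s|}\tau,\qquad-\frac{2|s|}\tau\le\rho'\le\frac1\tau,\qquad h'|\rho|\le\frac{|s|(1+2|s|)}{\tau^2},\label{eq:rhob}\\
0\le\partial_xf(\xi_\tau(x))\le\partial_xh(\xi_\tau(x))\le1+2|\xi_\tau(x)|.\label{eq:lip}
\end{gather}
Finally, $\nm{\xi_\tau(X)}\le L$, and $\tau\nm{\dot\xi_\tau(X)}_F\le\nm{\xi_\tau(X)}_F\le2Lb$ for $\tau\le2T$.
\end{lemma}

The matrix $Y=\rho(\tau,S)$ is the residual that the scalar dynamics predict from the current iterate. The key estimate says that this prediction is accurate.

\begin{lemma}\label{lem:energy}
Assume \eqref{eq:boot}. Then $\nm{R-Y}_-\lesssim\sqrt\delta\,b/\tau$.
\end{lemma}

Since $\phi_S[Y]=Y$, it follows that $\phi_S$ acts on the gradient almost as the identity. This identifies the trajectory and improves \eqref{eq:boot}.

\begin{lemma}\label{lem:ident}
Assume \eqref{eq:boot}. Then $\nm{f(S)-f(\xi_\tau(X))}_F+\nm{R-\dot\xi_\tau(X)}_F\lesssim\sqrt\delta\,b/\tau$.
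\end{lemma}

\appendix

\section{Proofs of Lemmas \ref{lem:event} and \ref{lem:mult}}\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lem:event}]
We use two standard facts \cite{cp,vershynin}. First, if $m\ge C\delta^{-2}dn$, then with probability at least $1-e^{-n}$ the restricted isometry property
\[
\big|\,\nm{\cA(A)}^2-\nm A_F^2\big|\le\delta\nm A_F^2
\]
holds for all $A$ of rank at most $2d$. Second, for $q\le q'$, the singular values of a $q\times q'$ standard Gaussian matrix lie within $2\sqrt q$ of $\sqrt{q'}$ with probability at least $1-2e^{-q/2}$.

The first fact applies because $m\ge\delta^{-5}rn$. By polarization, $|\ip{\cA^*\cA(A)-A,B}|\le\delta\nm A_F\nm B_F$ whenever $A$ and $B$ have rank at most $d$. This gives the first part of \eqref{eq:rip}. The second part is dual to the bound $\nm{\cA(A)}\le\sqrt2\nm A_+$.

Apply the second fact to $\sqrt m\,\cA$. Since $\gamma\ge\delta^{-5}$, this gives \eqref{eq:frame}. Apply it to $Z_0/\alpha$. Since $k\ge\delta^{-5}n$, this gives $\nm{Z_0Z_0^T-aI}\le Ca\sqrt{n/k}\le\delta^2a$. The matrix $P_0$ is a block of $Z_0Z_0^T-aI$, so $\nm{P_0}\le Cab_0\sqrt{n/m}$. Hence
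\[
\nm{P_0}_-\le Cab_0\sqrt{dn/m},\qquad\nm{P_0}_F\le\sqrt{\min\{n_1,n_2\}}\,\nm{P_0}\le Cb_0/\sqrt\gamma .
\]
Finally, by independence, $\nm{\cA(P_0)}\le2\nm{P_0}_F$ with probability at least $1-e^{-m/2}$. This proves \eqref{eq:init}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mult}]
(a) Only the first kernel needs a proof. We have
\[
x\coth x-1=x^2\sum_{j\ge1}\frac2{j^2\pi^2}\cdot\frac{j^2\pi^2}{x^2+j^2\pi^2}=\frac{x^2}3\,\mathbb E\,e^{i\zeta x},
\]
where the law of $\zeta$ is a mixture of Laplace distributions. With $\bar S=\sym(S)$ it follows that
\[
\sym(\phi_S[A]-A)=\tfrac13\,\mathbb E\,e^{i\zeta\bar S}\,[\bar S,[\bar S,\sym(A)]]\,e^{-i\zeta\bar S}.
\]
Now $\sqrt2\nm A_-$ is the $\ell_2$ norm of the $2d$ largest singular values of $\sym(A)$, which is a unitarily invariant norm. This proves the bound for $\nm\cdot_-$. The bound for $\nm\cdot_+$ follows by duality.

(b) The spectral projection of $\sym(S)$ for $[-\sqrt\delta,\sqrt\delta]$ has the form $\diag(\Pi_1,\Pi_2)$, where both blocks have corank at most $d/2$. The map $\mathcal TA=A-\Pi_1A\Pi_2$ is an orthogonal projection onto a space of matrices of rank at most $d$. Hence $\nm{\mathcal TA}_F\le\nm A_-$. The claim follows from $K_S=\mathcal TK_S\mathcal T$.

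(c) Let $(x_i,v_i)$ and $(x'_j,v'_j)$ be orthonormal eigensystems of $\sym(A)$ and $\sym(B)$. For odd $\chi$ and $\tilde\chi$,
\[
\ip{\chi(A)-\chi(B),\tilde\chi(A)-\tilde\chi(B)}=\tfrac12\sum_{i,j}\ip{v_i,v'_j}^2\big(\chi(x_i)-\chi(x'_j)\big)\big(\tilde\chi(x_i)-\tilde\chi(x'_j)\big).
\]
Compare the choices $\tilde\chi=\chi$ and $\tilde\chi(x)=x$. For $D=\chi(A)-\chi(B)$ this gives $\nm D_F^2\le\ell\ip{D,A-B}\le\ell\nm D_F\nm{A-B}_-$.
\end{proof}

\section{Analysis of the balancing (Proof of Lemma \ref{lem:gd})}\label{app:gd}

Write $\bar G=\sym(G)$, so that \eqref{eq:gd} reads $Z_{t+\mu}=(I+\mu\bar G_t)Z_t$. The rows of $Z_t$ stay in the $n$-dimensional row space of $Z_0$. We choose an orthonormal basis of that space and regard $Z_t$ as an $n\times n$ matrix.

We first record what the step size conditions give. Let $\beta=8$ in case (II). In case (I) let $\beta=e^{CL}$, with the absolute constant that arises in Step 2. Then
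\begin{equation}\label{eq:mu}
C\beta\mu\Gamma\sqrt r/\delta\le\delta^2 .
\end{equation}
In case (I) this follows from \eqref{eq:crude} when $C_0$ is large. In case (II) it follows from $\mu\le\delta^5/(1+\nm X)$, $\Gamma\le\sqrt r(1+\nm X)/\delta$ and $Cr\delta\le1$.

\medskip\noindent\textbf{Step 1: Discretization.}
By \eqref{eq:H1} we have $\nm S_-\le\sqrt d$, so $\sigma_d(S)\le1$. Since $\diag(Q_1,Q_2)=a\cosh(2\sym(S))$, each $Q_i$ has at most $d$ eigenvalues above $4a$. Also $aI\preceq Q_i\preceq2\Gamma I$. For $A=\cA^*(w)$, condition \eqref{eq:H2} therefore gives
\begin{equation}\label{eq:jac}
\nm{\sym(A)Z}_F^2\le2\ip{A,Q_1A+AQ_2}\le8\Gamma\nm A_-^2+16a\nm A_F^2\le C\Gamma\nm w^2 .
\end{equation}
Taking adjoints, we see that the Jacobian of $Z\mapsto u$ has norm at most $C\sqrt\Gamma$ along the path.

Let $t=j\mu+v$ with $0\le v\le\mu$, and mark values at time $j\mu$ by a circle. Then $Z=(I+v\bar G^\circ)Z^\circ$ with $\nm{\bar G^\circ}\le2\Gamma$. In particular $Z$ is always invertible. By \eqref{eq:jac},
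\[
\nm{u-u^\circ}\le C\mu\sqrt\Gamma\,\nm{\bar G^\circ Z^\circ}_F\le C\mu\Gamma\nm{u^\circ}.
\]
We have $\dot Z=\bar G^\circ Z^\circ=(\bar G+N)Z$ with the symmetric matrix
\[
N=\bar G^\circ-\bar G-v(\bar G^\circ)^2(I+v\bar G^\circ)^{-1}.
\]
Thus $\nm N_\diamond\le C\mu\Gamma\nm{u^\circ}$. From $NZ=(\bar G^\circ-\bar G)Z-v(\bar G^\circ)^2Z^\circ$ and \eqref{eq:jac} we also get $\nm{NZ}_F\le C\mu\Gamma\nm{\bar G^\circ Z^\circ}_F$. As $\mu\Gamma$ is small, we conclude that
\begin{equation}\label{eq:N}
\nm N_\diamond\le C\mu\Gamma\nm u,\qquad\nm{NZ}_F\le C\mu\Gamma\nm{\bar GZ}_F,\qquad\int_0^{t_*}\nm{N_v}\,dv\le\delta^2/\beta .
\end{equation}
The last bound uses \eqref{eq:H1} and \eqref{eq:mu}.

Let $\Delta=Z^TJZ=V^TV-W^TW$ be the imbalance matrix, and let $N'=NJ+JN$. Since $\bar G$ anticommutes with $J$,
\begin{equation}\label{eq:Delta}
\dot\Delta=Z^TN'Z,\qquad\ddt\Delta^{-1}=-Z^{-1}N'Z^{-T},\qquad Z\Delta^{-1}Z^T=J .
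\end{equation}
By \eqref{eq:init}, the singular values of $\Delta_0$ lie within $\delta^2a$ of $a$.

\medskip\noindent\textbf{Step 2: No vector grows and then shrinks by much.}
We claim that every solution of $\dot z=\pm(\bar G+N)z$ satisfies
\begin{equation}\label{eq:dich}
\nm{z_v}^2\le\beta\big(\nm{z_0}^2+\nm{z_t}^2\big)\qquad(0\le v\le t\le t_*).
\end{equation}

Consider case (I). The solutions are $Z_vZ_0^{-1}z_0$ and $Z_v^{-T}Z_0^Tz_0$. We have $\nm Z^2\le C\Gamma$. The first bound in \eqref{eq:N} and \eqref{eq:Delta} give $\nm{\Delta_v-\Delta_0}\le\mu e^{CL}\le a/4$. Since $Z^{-T}=JZ\Delta^{-1}$, both $Z$ and $Z^{-1}$ have norm at most $e^{CL}$. This proves \eqref{eq:dich}.

Consider case (II). The matrices $\pm\sym(\dot s_v(X))$ have common eigenvectors, and the signs of their eigenvalues do not depend on $v$. Let $\Pi$ project onto the positive eigenspace. By \eqref{eq:H3} and \eqref{eq:N}, these matrices differ from $\pm(\bar G_v+N_v)$ by a term whose norm has integral at most $1/4$. Let $z_{\max}=\max_{v\le t}\nm{z_v}$. Integrating backward from $t$ and forward from $0$, respectively, gives
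\[
\nm{\Pi z_v}\le\nm{z_t}+z_{\max}/4,\qquad\nm{(I-\Pi)z_v}\le\nm{z_0}+z_{\max}/4 .
\]
Hence $z_{\max}\le2(\nm{z_0}+\nm{z_t})$, which proves \eqref{eq:dich}.

\medskip\noindent\textbf{Step 3: The Gram matrices are determined by the product.}
Integrate the first two identities in \eqref{eq:Delta}. Apply \eqref{eq:dich} to $z_v=Z_vw$ and to $z_v=Z_v^{-T}Z_t^Tw$, for arbitrary $w$. Together with \eqref{eq:N}, this gives at time $t$
\[
\pm(\Delta-\Delta_0)\preceq C\delta^2(aI+Z^TZ),\qquad\pm(Z\Delta_0^{-1}Z^T-J)\preceq C\delta^2(I+ZZ^T/a).
\]
Also $\nm{\Delta_0-a^2\Delta_0^{-1}}\le C\delta^2a$. Let $B=VV^T$. Then $V\Delta V^T=B^2-PP^T$ and $VZ^TZV^T=B^2+PP^T$. We decompose
\[
B^2-Q_1^2=V(\Delta-\Delta_0)V^T+V(\Delta_0-a^2\Delta_0^{-1})V^T+a^2(V\Delta_0^{-1}V^T-I).
\]
The three bounds above and $2aB\preceq B^2+a^2I$ yield $\pm(B^2-Q_1^2)\preceq C\delta^2(B^2+Q_1^2)$. Therefore $(1-C\delta^2)Q_1^2\preceq B^2\preceq(1+C\delta^2)Q_1^2$. The square root is operator monotone, so
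\begin{equation}\label{eq:bal1}
\nm{Q_1^{-1/2}(B-Q_1)Q_1^{-1/2}}\le C\delta^2,\qquad\nm{Q_1^{-1}VZ^T}\le2 .
\end{equation}
This proves the improved form of \eqref{eq:H2} for $V$.

We also need a one-sided bound. For $0\preceq A\preceq4\Gamma I$, \eqref{eq:crude} gives
\begin{equation}\label{eq:int}
\int_0^\infty e^{-av}\nm{Ae^{-vA}}\,dv\le\int_0^\infty e^{-av}\min\{4\Gamma,1/v\}\,dv\le CL .
\end{equation}
The matrix $F=Q_1^{-1}(B-Q_1)$ solves $Q_1F+FB=\Omega B$, where $\Omega=Q_1^{-1}(B^2-Q_1^2)B^{-1}$ has norm at most $C\delta^2$. Thus $F=\int_0^\infty e^{-vQ_1}\Omega Be^{-vB}\,dv$, and $\nm F\le CL\delta^2$ by \eqref{eq:int}. The same arguments apply to $W$ and $Q_2$.

\medskip\noindent\textbf{Step 4: Admissibility.}
Let $N_2$ consist of the last $n_2$ rows of $N$, so that $\dot W=G^TV+N_2Z$. Then
\[
V\dot W^T=Q_1(G+H_1),\qquad H_1=FG+Q_1^{-1}VZ^TN_2^T .
\]
In the same way $\dot VW^T=(G+H_2)Q_2$. Next, $p^{[1]}(x,x')\phi(x,x')=a\cosh2x+a\cosh2x'$, which means that $\cK[A]=Q_1A+AQ_2$. From \eqref{eq:H2}, \eqref{eq:mu}, \eqref{eq:N} and \eqref{eq:bal1} we obtain
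\[
\nm{H_1}_\diamond+\nm{H_2}_\diamond\le CL\delta^2\nm u,\qquad\nm{Q_1^{1/2}H_1}_F+\nm{H_2Q_2^{1/2}}_F\le C\delta^2\ip{G,\cK G}^{1/2}.
\]
Now $\dot P=\cK[G+E]$, or equivalently $\dot S=\phi_S[G+E]$, with
\[
E=\cK^{-1}[Q_1H_1+H_2Q_2]=\int_0^\infty e^{-vQ_1}(Q_1H_1+H_2Q_2)e^{-vQ_2}\,dv .
\]
By \eqref{eq:int}, $\nm E_\diamond\le CL^2\delta^2\nm u\le\delta\nm u$. By the Cauchy--Schwarz inequality,
\[
\ip{E,\cK E}=\ip{E,Q_1H_1+H_2Q_2}\le C\delta^2\ip{E,\cK E}^{1/2}\ip{G,\cK G}^{1/2}.
\]
This proves \eqref{eq:adm}. \qed

\section{Analysis of admissible paths}\label{app:core}

\subsection{Proof of Lemma \ref{lem:decomp}: The nuisance part damps the residual}

By \eqref{eq:rip}, \eqref{eq:adm} and Lemma \ref{lem:mult}(a), $\nm{\dot S}_-\lesssim\nm u$. By \eqref{eq:boot}, $\int_0^t\nm{u_v}\,dv\lesssim b$. By \eqref{eq:init}, $\nm{S_0}_-\le\delta b$ and $\nm{S_0}\le\delta^2$, so that $f(S_0)=0$. It follows that $\nm S_-\lesssim b\le\sqrt{2r}$. If more than $d/2$ singular values of $S$ exceeded $\sqrt\delta$, we would have $\nm S_-^2\ge r/(2\delta)$, which is impossible. Hence Lemma \ref{lem:mult}(b) applies, and $X-f(S)$ has rank at most $d$.

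We have $\ddt g(S)=(g^{[1]}\phi)_S[G+E]$. The kernel $g^{[1]}\phi-2a$ is bounded by $Ca\delta$ on $[-\sqrt\delta,\sqrt\delta]^2$ and by $CaL^2$ on the rest of $[-L,L]^2$. We split it accordingly and use Lemma \ref{lem:mult}(b) for the second piece. Since $\delta\sqrt\gamma\ge1$,
\begin{equation}\label{eq:gdot}
\nm{\ddt g(S)-2aG}_F\le Ca\delta\nm{G+E}_F+CaL^2\nm{G+E}_-+2a\nm E_F\lesssim a\delta\sqrt\gamma\,\nm u .
\end{equation}
Recall that $2a\gamma=1$ and $\nm\cA\le\sqrt{2\gamma}$. By \eqref{eq:frame}, $\nm{\cA(2aG)-u}\le\delta\nm u$. Thus $\cA(\ddt g(S))=u+w$ with $\nm w\lesssim\delta\nm u$, which is \eqref{eq:udot}. The bound \eqref{eq:gdot} also gives $\nm{\ddt g(S)}_F\lesssim a\sqrt\gamma\nm u\le\delta\nm u$. As $g(S_0)=P_0$, we get $\nm{g(S)}_F\lesssim\delta b$.

Integrating \eqref{eq:udot} gives
\[
\cA(X-f(S_t))=u_t+\int_0^t(u_v+w_v)\,dv+\cA(P_0).
\]
Together with \eqref{eq:rip} and the rank bound, this completes the proof of \eqref{eq:parts}.

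Since $\Theta_t=\int_0^te^{v-t}(X-f(S_v))\,dv$, we get $\nm\Theta_+\lesssim b$ and $\nm R_+\lesssim b/\tau$. Differentiating \eqref{eq:R} gives
\begin{equation}\label{eq:Rdot}
\dot R=-R-\ddt f(S),\qquad R_0=X .
\end{equation}
Hence $z=u-\cA(R)$ solves $\dot z=-z-w$ with $z_0=-\cA(P_0)$, and so $\nm z\lesssim\delta b$. The remaining bounds in \eqref{eq:GR} follow by substituting $u=\cA(R)+z$ and using \eqref{eq:rip}. \qed

\subsection{Proof of Lemma \ref{lem:scalar}: The scalar dynamics}

By symmetry it suffices to consider $x>0$. On $[0,\infty)$ we have $h'\ge1$ and $h'\ge p'$, because $g'\le3a\le1$. Moreover $h'$ is locally Lipschitz, and almost everywhere
\begin{equation}\label{eq:h}
0\le h''\le p''\le2p'\le2h' .
\end{equation}
Since $\ddot\xi=-h'\dot\xi$, the velocity $\dot\xi$ is positive and decreasing. Thus $\tau\dot\xi_\tau\le\xi_\tau\le\tau x$.

The derivative $z=\partial_x\xi$ solves $\dot z=1-h'z$ with $z_0=0$. Hence $0<z\le1-e^{-\tau}$. The equation shows that $\xi_\tau(x)$ cannot stay bounded as $x\to\infty$, so $\xi_\tau$ is a diffeomorphism. Its inverse is
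\begin{equation}\label{eq:inverse}
\xi_\tau^{-1}(s)=h(s)+\rho(\tau,s).
\end{equation}
Therefore $\rho$ is $C^1$ and $h'+\rho'=1/z\ge1/(1-e^{-\tau})=1+1/\omega$. The identity in \eqref{eq:pde} restates $\ddot\xi=-h'\dot\xi$. As long as $\xi\le\sqrt\delta$ we have $\xi_\tau=x(1-e^{-\tau})$, which gives $\rho=s/\omega$ there.

Let $s=\xi_\tau(x)$. Separation of variables gives $\tau=\int_0^s(x-h(v))^{-1}dv$. Let $\mathcal I=\int_0^s(x-h(v))^{-2}dv$. By the Cauchy--Schwarz inequality, $\mathcal I\ge\tau^2/s$. Differentiating the formula for $\tau$ in $s$, with $\tau$ fixed, gives $(h'(s)+\rho')\mathcal I=1/\rho$. Also $1/\rho-1/x=\int_0^sh'(v)(x-h(v))^{-2}dv$. Combining the two,
\[
\rho'\,\mathcal I=\frac1x-\int_0^s\frac{h'(s)-h'(v)}{(x-h(v))^2}\,dv .
\]
By \eqref{eq:h}, $0\le h'(s)-h'(v)\le2(h(s)-h(v))\le2(x-h(v))$. So the last integral lies in $[0,2\tau]$. Since $1/x\le\tau/s$, we obtain $-2s/\tau\le\rho'\le1/\tau$. It follows that
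\[
h'\rho=1/\mathcal I-\rho'\rho\le s(1+2s)/\tau^2,\qquad h'z=1-\rho'z\le1+2s .
\]
This proves \eqref{eq:rhob} and \eqref{eq:lip}.

Finally, $p(\xi_\tau(\sigma_i))\le h(\xi_\tau(\sigma_i))\le\sigma_i\le\Gamma$, so $\xi_\tau(\sigma_i)\le L$. For $\tau\le2T$ we also have $\xi_\tau(\sigma_i)\le\sigma_i(1-e^{-\tau})\le4\sigma_i/\theta$. Thus $\xi_\tau(\sigma_i)\le2L\min\{1,\sigma_i/\theta\}$, and the last claim follows. \qed

\subsection{Proof of Lemma \ref{lem:energy}: The modulated energy}

The matrix $Y=\rho(\tau,S)$ has many small singular values, and its Frobenius norm can be large. We first construct a substitute that is bounded in $\nm\cdot_+$. Let $\psi(\tau,s)=\rho(\tau,s)-s/\omega$, which vanishes for $|s|\le\sqrt\delta$. Define
\[
\tilde S_t=\int_0^t\phi_{S_v}[R_v]\,dv,\qquad\tilde Y=\tilde S/\omega+\psi(\tau,S),\qquad U=R-\tilde Y,\qquad\hat U=G-Y .
\]
By \eqref{eq:GR} and Lemma \ref{lem:mult}(a), we have $\nm{\tilde S}_+\lesssim b$, $\nm{\ddt(S-\tilde S)}_-\lesssim\delta b/\tau$ and $\nm{S-\tilde S}_-\lesssim\delta b$. Note that $Y-\tilde Y=(S-\tilde S)/\omega$, that $1/\omega\le1/\tau$, and that $|\ddt(1/\omega)|\le1/\tau^2$. Let $M=(f'\rho)(\tau,S)$. Both $M$ and $\psi(\tau,S)$ have rank at most $d/2$, and \eqref{eq:rhob} bounds their singular values. Altogether,
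\begin{equation}\label{eq:list}
\begin{gathered}
\nm{\tilde Y}_++\nm U_+\lesssim b/\tau,\qquad\nm M_+\lesssim b/\tau^2,\\
\nm{Y-\tilde Y}_-+\nm{\hat U-U}_-+\nm E_-\lesssim\delta b/\tau,\qquad\nm{\ddt(Y-\tilde Y)}_-\lesssim\delta b/\tau^2 .
\end{gathered}
\end{equation}
Since $\rho^{[1]}=1/\omega+\psi^{[1]}$, the bounds \eqref{eq:rhob} and Lemma \ref{lem:mult}(a),(b) also give
\begin{equation}\label{eq:mod}
\nm{(\psi^{[1]}\phi)_S[A]}_++\nm{(\rho^{[1]}\phi)_S[A]}_-\lesssim\nm A_-/\tau .
\end{equation}

The modulated energy is
\[
\cH=\tfrac12\nm u^2-\ip{R,Y}+\tfrac12\nm{\tilde Y}_F^2 .
\]
By \eqref{eq:GR} and \eqref{eq:list},
\begin{equation}\label{eq:HU}
\big|\cH-\tfrac12\nm U_F^2\big|\lesssim\delta b^2/\tau^2 .
\end{equation}
We use $\cH$ in place of $\frac12\nm U_F^2$ because $\ddt f(S)$ involves the large singular values of $X$. In $\dot\cH$ these appear only in a square of the right sign. Below, $\simeq$ denotes equality up to an error whose modulus is $\lesssim\delta b^2/\tau^3$.

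From \eqref{eq:udot} and \eqref{eq:Rdot} we compute
\begin{align}
\dot\cH&=-\nm u^2-\ip{u,w}+\ip{R,Y}-\ip{\hat U,\ddt f(S)}-\ip{U,\dot Y}+\ip{\tilde Y,\ddt(\tilde Y-Y)}\notag\\
&\simeq-\ip{R,U}-\ip{\hat U,\ddt f(S)}-\ip{U,\dot Y}.\label{eq:Hdot}
\end{align}
Since $\phi_S[Y]=Y$, we can write $\dot S=Y+\phi_S[\hat U+E]$.

\medskip\noindent\textbf{The term containing $\dot Y$.}
By the chain rule and \eqref{eq:pde},
\[
\dot Y=(\partial_\tau\rho+\rho'\rho)(\tau,S)+(\rho^{[1]}\phi)_S[\hat U+E]=-Y-M+(\rho^{[1]}\phi)_S[\hat U+E].
\]
Using \eqref{eq:list} and \eqref{eq:mod}, we obtain
\begin{equation}\label{eq:T1}
-\ip{U,\dot Y}\simeq\ip{U,\tilde Y}+\ip{U,M}-\tfrac1\omega\ip{U,\phi_S[U]}-\ip{U,(\psi^{[1]}\phi)_S[U]}.
\end{equation}

\medskip\noindent\textbf{The term containing $\ddt f(S)$.}
Let $\cK_f=(f^{[1]}\phi)_S$, so that $0\preceq\cK_f\preceq\cK$ and $\cK_f[Y]=M$. Put $\cD=\ip{\hat U,\cK_f\hat U}$. Then
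\[
-\ip{\hat U,\ddt f(S)}=-\cD-\ip{\hat U,M}-\ip{\hat U,\cK_fE}.
\]
The operator $\cK-\cK_f=(g^{[1]}\phi)_S$ has norm $\lesssim a$. Therefore
\[
\ip{G,\cK G}\lesssim\cD+\ip{Y,M}+a\nm G_F^2\lesssim\cD+b^2/\tau^3 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:adm},
\[
|\ip{\hat U,\cK_fE}|\le\delta\,\cD^{1/2}\ip{G,\cK G}^{1/2}\lesssim\delta(\cD+b^2/\tau^3).
\]
The inequality in \eqref{eq:pde} says that $f'+\psi'\ge0$. Hence $f^{[1]}\phi\ge-\psi^{[1]}\phi$ pointwise, and
\[
\cD\ge-\ip{\hat U,(\psi^{[1]}\phi)_S[\hat U]}\simeq-\ip{U,(\psi^{[1]}\phi)_S[U]}.
\]
The last expression has modulus $\lesssim b^2/\tau^3$ by \eqref{eq:mod}. So the same lower bound holds for $(1-L^C\delta)\cD$, with an error of the allowed size. We conclude that
\begin{equation}\label{eq:T2}
-\ip{\hat U,\ddt f(S)}\le\ip{U,(\psi^{[1]}\phi)_S[U]}-\ip{U,M}+L^C\delta b^2/\tau^3 .
\end{equation}

\medskip\noindent\textbf{Conclusion.}
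Insert \eqref{eq:T1} and \eqref{eq:T2} into \eqref{eq:Hdot}. The terms containing $M$ and $\psi$ cancel. Using $\phi\ge1$, $1+1/\omega\ge1/\tau$ and \eqref{eq:HU}, we get
\[
\dot\cH\le-\nm U_F^2-\frac1\omega\ip{U,\phi_S[U]}+\frac{L^C\delta b^2}{\tau^3}\le-\frac2\tau\cH+\frac{L^C\delta b^2}{\tau^3}.
\]
Thus $\ddt(\tau^2\cH)\lesssim\delta b^2/\tau$. At time zero $U=X$, so $\tau_0^2\cH_0\lesssim\delta b^2$. Integration gives $\tau^2\cH\lesssim\delta b^2$. By \eqref{eq:HU}, $\nm U_F\lesssim\sqrt\delta\,b/\tau$. The lemma follows from \eqref{eq:list}. \qed

\subsection{Proof of Lemma \ref{lem:ident}: Identifying the trajectory}

We have $\ddt(S-\Theta)=(Y-R)+\phi_S[G-Y+E]$. By Lemma \ref{lem:energy} and \eqref{eq:GR}, its weak norm is $\lesssim\sqrt\delta\,b/\tau$. Hence $\nm{S-\Theta}_-\lesssim\sqrt\delta\,b$.

Let $X'=S+f(S)+Y$. By \eqref{eq:inverse}, $S=\xi_\tau(X')$. By \eqref{eq:R}, $X=\Theta+f(S)+R$. Therefore $\nm{X'-X}_-\lesssim\sqrt\delta\,b/\tau$. We apply Lemma \ref{lem:mult}(c) to $X'$ and $X$ with $\chi=f\circ\xi_\tau$. The rank of $\chi(X')-\chi(X)$ is at most $d/2+r\le d$, and by \eqref{eq:lip} we may take $\ell=1+2L$. This gives
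\[
\nm{f(S)-f(\xi_\tau(X))}_F\lesssim\sqrt\delta\,b/\tau .
\]
Finally, $D=\Theta-\xi_\tau(X)$ satisfies
\[
\dot D=-D-\big(f(S)-f(\xi_\tau(X))\big),\qquad\nm{D_0}_F\le\tau_0\nm X_F\le2\delta b .
\]
Thus $\nm D_F\lesssim\sqrt\delta\,b$, and $R-\dot\xi_\tau(X)=\dot D$ obeys the claimed bound. \qed

\subsection{Proof of Proposition \ref{prop:core}}

\noindent\textbf{Decay of the residual.}
Since $\cK\succeq2aI$, \eqref{eq:adm} and \eqref{eq:frame} give
\[
\ddt\tfrac12\nm u^2=-\ip{G,\cK[G+E]}\le-(1-\delta)\ip{G,\cK G}\le-(1-\delta)^2\nm u^2 .
\]
Hence $\nm{u_t}\le e^{-t/2}\nm{u_0}$. Here $\nm{u_0}\le2\nm X_F+\delta b_0$.

\medskip\noindent\textbf{Times up to $T_{\max}$.}
Fix $T\le\min\{t_*,T_{\max}\}$. At time zero $\tau_0\nm{u_0}\le5\delta b$, so \eqref{eq:boot} holds for some $T'>0$. Whenever it holds, \eqref{eq:GR} and Lemma \ref{lem:ident} give
\[
\big|\,\nm u-\nm{\dot\xi_\tau(X)}_F\big|\lesssim\sqrt\delta\,b/\tau .
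\]
By Lemma \ref{lem:scalar}, $\nm{\dot\xi_\tau(X)}_F\le2Lb/\tau$. So the inequality in \eqref{eq:boot} is strict, and by continuity it holds with $T'=T$. Lemma \ref{lem:decomp} now gives \eqref{eq:core1} at time $T$.

Since $b/T\le\cE(\theta)$, Lemmas \ref{lem:decomp} and \ref{lem:ident} give \eqref{eq:core2} at time $T$, with $f(\xi_{T+\tau_0}(X))$ and $\dot\xi_{T+\tau_0}(X)$ in place of $\eta_T(X)$ and $\dot s_T(X)$. Two scalar comparisons remain.

First, the time derivatives of $f(\xi)$ and of $\dot\xi$ are bounded in modulus by $h'|\rho|$. By \eqref{eq:rhob}, passing from $T+\tau_0$ to $T$ changes both matrices by $\lesssim\tau_0b/T^2\le\delta b/T$ in Frobenius norm.

Second, fix $\sigma=\sigma_i$ and let $\nu=g(s_T(\sigma))\le3as_T(\sigma)$. On $[0,T]$ we have $\sigma-\nu-h(s)\le\dot s\le\sigma-h(s)$. The comparison principle gives $\xi_T(\sigma-\nu)\le s_T(\sigma)\le\xi_T(\sigma)$. By \eqref{eq:lip},
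\[
0\le f(\xi_T)-f(s_T)\le h(\xi_T)-h(s_T)\le(1+2L)\nu .
\]
Now $\eta_T=f(s_T)+\nu$ and $\dot s_T=\sigma-h(s_T)-\nu$. Summing squares over the singular values gives
\[
\nm{\eta_T(X)-f(\xi_T(X))}_F+\nm{\dot s_T(X)-\dot\xi_T(X)}_F\lesssim a\nm{\xi_T(X)}_F\lesssim\delta b .
\]
This proves \eqref{eq:core2} for $t\le T_{\max}$.

\medskip\noindent\textbf{Later times.}
By \eqref{eq:crude} and \eqref{eq:adm}, $\nm{\dot P}_F+\nm{\dot S}_-\le e^{CL}\nm u$. Since $\cE(1)\ge\max\{b_0,\min\{1,\nm X_F\}\}$, we also have $\nm{u_0}+\nm X_F\le e^{CL}\cE(1)$. For the scalar dynamics, $0\le\eta_\infty(\sigma)-\eta_t(\sigma)\le\dot s_t(\sigma)\le\sigma e^{-t}$ when $\sigma\ge0$.

Choose $T_{\max}=CL$ with $C$ large. On $[T_{\max},t_*]$, the variations of $P_t$, $S_t$ and $\eta_t(X)$ are then at most $\delta\cE(1)$. So are $\nm{u_t}$, its integral, $\nm{G_t}_-$ and $\nm{\dot s_t(X)}_F$. The function $\cE$ is increasing, and $\cE(1+1/T_{\max})\le2\cE(1)\le2\sqrt{2r}$. Hence both claims extend to all $t\le t_*$. \qed

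\section{Proofs of the main results}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:init}, the conditions \eqref{eq:H1}--\eqref{eq:H3} hold strictly at time zero. Suppose that they hold on $[0,t_*]$. By Lemma \ref{lem:gd}, the path is admissible there and \eqref{eq:H2} is strict. By \eqref{eq:core1}, the inequalities \eqref{eq:H1} are strict too.

In case (II) we must also improve \eqref{eq:H3}. Its integrand is at most $3\Gamma e^{-v/2}$. So the ranges $v\le\delta/\Gamma$ and $v\ge T_{\max}$ contribute at most $C\delta$. Between them, \eqref{eq:core2} bounds the integrand by $L^C\sqrt{\delta r}\,(1+1/v)$. The integral is therefore $\lesssim\sqrt{\delta r}$. This is less than $1/8$ by the choice of $\delta$ in case (II).

By continuity, the conditions hold for all times. Thus the path is admissible on $[0,\infty)$, and $\nm{u_t}\le e^{-t/2}\nm{u_0}$. By \eqref{eq:jac}, $\nm{Z_{t+\mu}-Z_t}_F\le C\mu\sqrt\Gamma\nm{u_t}$ at every step, so the iterates converge. The bound \eqref{eq:main} follows from \eqref{eq:core2}, because $L^C\sqrt\delta\le\varepsilon$. The case $t=\infty$ follows by passing to the limit.
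\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mirror}]
Since $\nabla\Psi(P)=p^{-1}(P)$, the mirror flow is $\dot S=G$ with $S_0=0$. It is admissible with $\phi\equiv1$ and $E=0$ as long as $\nm P\le\Gamma$. By \eqref{eq:core1}, this bound is never attained. So the flow is global and \eqref{eq:core2} applies. The matrices $S_t=\cA^*(\int_0^tu_v\,dv)$ converge to an element of the range of $\cA^*$, and $u_t\to0$. These are the optimality conditions for minimizing the strictly convex function $\Psi$ subject to $\cA(P)=y$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:limit}]
We return to general $\lambda$. For $\sigma>0$ write $\eta=\eta_\infty(\sigma)$ and $s=s_\infty(\sigma)$, so that $\sigma-\eta=\lambda s$.

(a) If $s\le1$, then $\eta\le4as\le\lambda s$. In all cases, therefore, $\sigma-\eta\ge\frac12\min\{\sigma,\lambda\}$. With the hypothesis of the corollary this gives $\cE(\lambda)\le3\nm{X-\eta_\infty(X)}_F$. The first claim follows from Theorem \ref{thm:main}. It implies $\nm{P_\infty-X}_F\ge(1-3\varepsilon)\nm{X-\eta_\infty(X)}_F$, and the second claim follows from Theorem \ref{thm:mirror}.

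(b) For $\sigma=\sigma_i$ we have $s\le L$, so $(1-\varepsilon)\sigma\le\eta\le\sigma$. By \eqref{eq:fixed},
\[
\sigma-\eta=a\gamma\arcsinh(\eta/a)=a\gamma\big(\log(2\sigma/a)+O(\varepsilon)\big).
\]
Since $\log(2\sigma/a)\ge1$, the claim follows from (a).

(c) Let $x=\sigma/(a\gamma\log\gamma)$ and $z=\eta/(a\gamma\log\gamma)$. Then \eqref{eq:fixed} becomes
\[
z+\frac{\arcsinh(z\gamma\log\gamma)}{\log\gamma}=x .
\]
If $x\le1/2$, then $0\le z\le\sinh(x\log\gamma)/(\gamma\log\gamma)\le x/\sqrt\gamma$. Now let $x>1/2$. Using $z\le x$ inside the $\arcsinh$ gives $z\ge x-1-\log(3x\log\gamma)/\log\gamma$. On the other hand, $z\ge1/\log\gamma$ implies $z\le x-1$. In all cases
\[
|z-(x-1)_+|\le Cx\,\frac{\log\log\gamma}{\log\gamma}.
\]
Sum the squares over the singular values, and use (a) together with $\nm{X-\eta_\infty(X)}_F\le\nm X_F$.
\end{proof}

\end{document}
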